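# Random Forests with Adaptive Splitting Can Need Doubly Exponential Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Jeon argued that adaptive splitting shapes the terminal nodes of a random forest according to the local importance of the input variables. We show that this mechanism can make the required sample size doubly exponential in the dimension. Let the input be uniform on $[-1,1]^d$, with $d$ even and large, let the regression function be $x^{(1)}x^{(2)}+\dots+x^{(d-1)}x^{(d)}$, and let the noise be sub-Gaussian with variance proxy at most $d$. Consider Breiman's forest, or random point selection (extremely randomized trees), with $F$ candidate variables per node, with or without the bootstrap. For any number of trees and any stopping or pruning rule, the integrated mean squared error is at best slightly below that of a constant predictor until the sample size exceeds $\exp(\exp(c\sqrt F))$. For $F=d$ the bound is $\exp(\exp(cd/\log d))$. A non-adaptive forest needs only $\exp(Cd)$ observations. In a second example, with bounded responses, even $F=\lfloor\log_2d\rfloor+1$ requires $\exp(cd^{1+c})$ observations, while $\exp(Cd\log d)$ suffice for the non-adaptive forest. Both results follow from a bound on the number of variables that a terminal node localizes.

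**Key Words:** Adaptive splitting, extremely randomized trees, interactions, lower bounds, sample complexity.

## 1 Introduction

A random forest averages regression trees, and its prediction at a point is a weighted mean of neighboring responses. Lin and Jeon (2002) studied how the splitting scheme determines this neighborhood. They measured the importance of a variable in a node by its absolute slope times the side length of the node. They then argued heuristically that adaptive schemes approach an equilibrium in which all variables are equally important, and that this is the desirable shape. They also introduced random point selection as a fast way of reaching that equilibrium. In this paper we ask how far the benefit extends beyond linear regression functions. We find that for a quadratic function, adaptive splitting can be enormously worse than splitting without looking at the responses.

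Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has the uniform distribution $\mu$ on $[-1,1]^d$ and $d=2q$. Throughout the paper, $Y=g(\mathbf X)+\epsilon$ with

$$
g=Q+q\chi,\qquad Q(\mathbf x)=\sum_{l=1}^q x^{(2l-1)}x^{(2l)}. \tag{1}
$$

Here $\chi$ is measurable, $|\chi|\le1$, and $\chi$ is odd in each variable separately. The noise satisfies $E(e^{t\epsilon}\mid\mathbf X)\le e^{\sigma^2t^2/2}$ for all $t$, with $\sigma\le d$. Norms and inner products are those of $L^2(\mu)$, and $\mathrm{IMSE}(\hat g)=E\|\hat g-g\|^2$. Since $g$ has mean zero, the best constant predictor has error $\|g\|^2$. We use two cases of (1).

**Example 1** *Take $\chi=0$ and $\sigma^2\le d$. Then $g$ is a quadratic polynomial and $\|g\|^2=d/18$. Gaussian noise and noiseless data are both allowed.*

**Example 2** *Take $\chi(\mathbf x)=\prod_j\mathrm{sign}(x^{(j)})$ and any response with $E(Y\mid\mathbf X)=g(\mathbf X)$ and $|Y|\le d$. The noise condition follows from Hoeffding's lemma, and $\|g\|^2=q^2+q/9$ for $d\ge4$. This includes noiseless data and binary responses $Y=\pm d$.*

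The following heuristic explains our results. Consider Example 1, and suppose that all variables are examined at each node. A pair of variables that has not been cut has no marginal effect. Once noise causes a cut in one pair, that pair acquires marginal effects and attracts all further splits. This continues until its sides, of length $r$, are as small as the noise level of the node. If the node held $m$ observations before and holds $m'$ afterwards, then $m'\approx mr^2$ and $r\approx(m')^{-1/2}$, so $m'\approx\sqrt m$. Each pair thus takes a square root of the available sample, and a path through the tree discovers only about $\log\log n$ pairs.

Random selection of candidate variables is meant to stop a few variables from taking all the splits. Our main finding is that the usual amounts of randomization do not suffice. With $F$ candidates per node, Example 1 requires $\exp(\exp(c\sqrt F))$ observations. This is doubly exponential in a power of $d$ for the common choices $F\approx d/3$ and $F\approx\sqrt d$. The proof applies to the empirical algorithms, in which the same responses choose the splits and form the predictions. It needs no balance condition on the splits.

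Greedy trees have long been known to have difficulty with pure interactions. Biau, Devroye and Lugosi (2008) described an inconsistency example with a special, non-uniform input distribution. Ferreira (2019) and Blum, Hiabu, Mammen and Meyer (2024) argued that variables with marginal effects can hide an interaction from a forest, and we use this masking idea. The closest lower bound we know is that of Tan, Klusowski and Balasubramanian (2024). For uniform binary inputs, they proved that greedy trees and forests need $\exp(\Omega(d))$ observations to learn sparse functions without the merged staircase property. In that setting the greedy rule behaves about as badly as a non-adaptive rule. Our examples have continuous inputs and involve all $d$ variables, and the greedy rule is much worse than a non-adaptive one. We know of no earlier super-exponential bound for uniform inputs that holds for every terminal node size.

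Other lower bounds concern honest trees for additive models (Tan, Agarwal and Yu, 2021), the pointwise error of single trees (Cattaneo, Klusowski and Tian, 2022), and forests with a fixed node size and one input variable (Chetverikov, Shaikh and Wilhelm, 2026). The consistency results of Scornet, Biau and Vert (2015) and Chi, Vossler, Fan and Lv (2022) assume additivity or a sufficient decrease in impurity, and (1) satisfies neither. Mei, Fan, Leng and Lv (2026) studied how population CART allocates splits among random candidate sets.

Section 2 defines the splitting schemes and bounds the number of variables that a terminal node localizes. Section 3 derives the lower bounds on sample size. Section 4 gives upper bounds for schemes with few candidates. Section 5 contains a discussion, and Section 6 the proofs.

## 2 Splitting schemes and the shape of terminal nodes

Each tree is grown on the original sample or on a bootstrap sample of size $n$. Observations are counted with multiplicity. A split into two children with $N_1,N_2\ge1$ observations and mean responses $\bar y_1,\bar y_2$ has the score

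$$
\hat\rho=\frac{\sqrt{N_1N_2}}{N_1+N_2}\,|\bar y_1-\bar y_2|.
$$

Maximizing $\hat\rho$ is the usual least squares criterion, and for binary responses it is the Gini criterion. At each node, $F$ candidate variables are drawn uniformly without replacement, independently of the past. We consider two schemes.

* **Random input selection** (Breiman, 2001) takes the best split over all cut points on the candidate variables. The cut may be placed anywhere in the selected gap between observations.
* **Random point selection** draws one cut point for each candidate, independently and uniformly between its smallest and largest observed values in the node. It takes the best of these $F$ splits. Lin and Jeon (2002) proposed this idea with $F=d$. The version used here is that of Geurts, Ernst and Wehenkel (2006). For $F=1$ it is non-adaptive.

Ties are broken by any rule that does not use later random draws. The fully grown tree continues until each node contains one distinct input vector. We allow any pruned subtree of it, chosen in any way. This includes the rule of Lin and Jeon, which stops at nodes with at most $k$ observations, even when $k$ is tuned with knowledge of $g$. A tree $T$ predicts the mean response in each terminal node. The forest $\hat g$ is an average of any number of such trees, finite or infinite.

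For a box $B$, let $a_j$ be the center and $r_j$ the half-length of its $j$-th side. Let $j'$ be the partner of $j$ in $Q$. The slope of $Q$ in variable $j$ at the center of $B$ is $a_{j'}$. Up to a factor of two, the importance in the sense of Lin and Jeon is therefore

$$
z_j=|a_{j'}|\,r_j .
$$

We measure the number of variables that $B$ localizes by

$$
U(B)=\sum_{j=1}^d(1-r_j^2).
$$

An uncut variable contributes zero, and a finely cut variable contributes nearly one. We write $U$ for $U(B)$ when $B$ is the terminal node containing an independent input $\mathbf X$.

In all statements, $n\ge3$ and $d$ is even and sufficiently large. The positive constants $c,C$ and the lower limit on $d$ are absolute, except that they may depend on $\alpha$ when that parameter appears.

Let $p_s$ be the probability that none of $s$ specified variables is a candidate, with $p_s=0$ for $s>d-F$. Note that $p_s\le e^{-sF/d}$.

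**Theorem 1** *Consider either splitting scheme in model (1). We always have $EU\le2\log n$. Moreover, for every positive integer $s$ with $p_s\le\min\{1/2,\ s/(F\log n)\}$,*

$$
EU\le Cs\left(1+\frac{\log\log n}{\log(s+1)}\right)+C\log d. \tag{2}
$$

The number $s$ is roughly the number of pairs that the tree refines at one time. When $s$ pairs have importance above the noise level, one of them is nearly always a candidate, and it beats the undiscovered pairs. Refining $s$ pairs down to the noise level divides the logarithm of the node size by a factor of order $s$. This accounts for the factor in parentheses in (2).

**Corollary 1** *Consider either splitting scheme in model (1).*

*(a) If $F=d$, then $EU\le C(\log\log n+\log d)$.*

*(b) For every $F$,*
$$
\frac{EU}{d}\le C\left\{\frac{(\log\log n)^2}{F\log d}+d^{-1/6}\right\}.
$$

*(c) For every $\alpha\in(0,1)$ there is $c>0$ such that $EU\le\alpha d$ whenever*
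$$
\log n\le c\,d\exp\left(c\min\{F,\sqrt{F\log d}\}\right). \tag{3}
$$

## 3 Lower bounds on the sample size

A poor approximation by each tree does not by itself rule out a good approximation by their average. We show instead that each tree has a small inner product with a fixed function that makes up nearly all of $g$. This property is preserved by averaging.

**Theorem 2** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. In Example 1, for either splitting scheme, any pruning rule and any number of trees,*
$$
\mathrm{IMSE}(\hat g)\ge(1-\alpha)\|g\|^2\qquad\text{whenever}\quad n\le\exp\big(\exp(c\sqrt F)\big).
$$
*If $F=d$, the same conclusion holds whenever $n\le\exp(\exp(cd/\log d))$.*

The proof loses a factor $\log d$ in bounding the mean square of a tree with very small terminal nodes. In Example 2 the responses are bounded by $2\|g\|$, and this loss disappears.

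**Theorem 3** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. In Example 2, for either splitting scheme, any pruning rule and any number of trees, $\mathrm{IMSE}(\hat g)\ge(1-\alpha)\|g\|^2$ whenever (3) holds. If $F=d$, the same conclusion holds whenever $n\le\exp(\exp(cd))$.*

For Breiman's choice $F=\lfloor\log_2d\rfloor+1$, which Lin and Jeon also discuss, Theorem 3 shows that $\exp(cd^{1+c})$ observations are necessary.

## 4 Schemes with few candidate variables

The large sample sizes in Section 3 are caused by the splitting scheme. Random point selection does much better on the same problems when it has fewer splits to choose from.

**Theorem 4** *Consider random point selection in model (1), stopping at nodes with at most $k=\lceil\sqrt n\,\rceil$ observations. For every $\alpha\in(0,1)$ there is $C$ such that the following hold for any number of trees.*

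*(a) If $F\le\log_2d+1$ and $\log n\ge C^Fd$, then $EU\ge(1-\alpha)d$. In Example 1 we also have $\mathrm{IMSE}(\hat g)\le\alpha\|g\|^2$.*

*(b) If $F=1$ and $\log n\ge Cd\log d$, then $\mathrm{IMSE}(\hat g)\le\alpha\|g\|^2$ in Example 2.*

Thus the non-adaptive forest learns Example 1 from $\exp(Cd)$ observations. Part (a) also shows that Corollary 1(c) is sharp, apart from its constants, for random point selection with $F\le\log_2d+1$. In that range, the sample size needed to reach $EU\ge d/2$ lies between $\exp(cde^{cF})$ and $\exp(de^{CF})$. Its dependence on the number of candidates is doubly exponential.

## 5 Summary and discussions

Local importance is useful for dividing splits among variables whose effects are already visible. However, a scheme guided by it keeps refining those variables until their effects reach the noise level. When many effects have to be discovered, this refinement is repeated many times and uses up the sample. Neither tuning the terminal node size nor adding trees repairs the loss in our examples.

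The results have limits. The examples have exactly vanishing main effects, and we make no claim about perturbations of them. The constants are far too crude for numerical use. We do not cover algorithms that change the search for a split by imposing a minimum child size. Finally, we have not proved matching upper bounds when $F$ is much larger than $\log d$.

## 6 Proofs

Put $\Lambda=d\log n$, so that $\Lambda\ge d$ is large. For a box $B$, let $N(B)$ be the number of observations of the tree's sample in $B$. Let $S(B)$ and $\bar y_B$ be the sum and mean of their responses. Write $f_B$ for the $\mu$-average of a function $f$ over $B$, and put

$$
m(B)=n\mu(B),\qquad \tau(B)=\Lambda^8m(B)^{-1/2}.
$$

Call $B$ *large* if $m(B)\ge\Lambda^{60}$, and *small* otherwise. In a large box $\tau\le\Lambda^{-22}$. A split at $(j,u)$ cuts side $j$ in the proportions $u$ and $1-u$, giving children $B_1,B_2$. We write $\Pi$ for the orthogonal projection onto functions that are constant on the terminal nodes.

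### 6.1 Proof of Theorem 1

We begin with a concentration bound that is uniform over boxes, in the manner of Wager and Walther (2015).

**Lemma 1** *There is an event $\mathcal E$, determined by the data and the tree's sample, with $P(\mathcal E^c)\le e^{-\Lambda^2/4}$. On this event $\max_i|y_i|\le2\Lambda^2$, and the following hold for every box $B$.*

*(i) If $m(B)\ge8\Lambda^{10}$, then $m(B)/2\le N(B)\le3m(B)/2$. Otherwise $N(B)\le12\Lambda^{10}$.*

*(ii) If $N(B)\ge1$, then $|\bar y_B-g_B|\le\tau(B)$.*

*(iii) If $B$ is large, every split with observations on both sides satisfies*
$$
\left|\hat\rho-\sqrt{u(1-u)}\,|g_{B_1}-g_{B_2}|\right|\le\tau(B).
$$

*Proof:* We have $|g|\le d$ and $P(|\epsilon_i|>\Lambda^2)\le2e^{-\Lambda^2/2}$. A union bound gives the claim about $\max_i|y_i|$.

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean at most $m$ deviates from its mean by at most $\sqrt{2m}\,\Lambda+\Lambda^2$, except with probability $2e^{-\Lambda^2}$. Apply this in the original sample to $1_B$ and $1_B(g+d)/(2d)$, for all boxes on the grid of mesh $2/(dn)$. There are at most $(dn+1)^{2d}$ such boxes. Every box lies between two grid boxes, the inner one possibly empty, whose values of $m$ differ by at most 2. Both deviations are therefore at most $C\Lambda^2\sqrt{m(B)+1}$ for every box. In particular, the original sample has $N_0(B)\le C\Lambda^2(m(B)+1)$ points in $B$.

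Given the inputs, boxes select at most $(n+1)^{2d}$ subsets of the sample. On each subset the noise sum is at most $\sigma\Lambda\sqrt{2N_0(B)}$ in absolute value, except with probability $2e^{-\Lambda^2}$. For a bootstrap sample, condition on the data and apply Bernstein's inequality on the same subsets to $1_B$ and $1_B(y+2\Lambda^2)/(4\Lambda^2)$. The total number of events used is at most $e^{\Lambda^2/8}$. With the stated probability, all boxes thus satisfy

$$
|N(B)-m(B)|+|S(B)-m(B)g_B|\le\Lambda^5\sqrt{m(B)+1}.
$$

This gives (i). If $m(B)\ge8\Lambda^{10}$, it also gives $|\bar y_B-g_B|\le3\Lambda^6m(B)^{-1/2}$. For other boxes containing observations, $|\bar y_B-g_B|\le3\Lambda^2\le\tau(B)$. This proves (ii).

For (iii), write $m=m(B)$ and suppose that $m_1=m(B_1)\le m(B_2)$. If $m_1<8\Lambda^{10}$, both quantities being compared are at most $C\Lambda^7/\sqrt m$. Otherwise

$$
\frac{\sqrt{N_1N_2}}{N_1+N_2}=\sqrt{u(1-u)}\left\{1+O(\Lambda^5/\sqrt{m_1})\right\},\qquad
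\bar y_1-\bar y_2=g_{B_1}-g_{B_2}+O(\Lambda^6/\sqrt{m_1}).
$$

Since $\sqrt{u(1-u)}\le\sqrt{m_1/m}$, the error is at most $C\Lambda^6/\sqrt m$. ∎

Put $\eta=\Lambda^{-2}$ and $\theta(B)=\Lambda^2\tau(B)$. For the next three lemmas, fix an outcome in $\mathcal E$ and a target point $\mathbf x$ with $\min_j|x^{(j)}|\ge\eta$. Probabilities refer to the random draws made in growing the tree.

The importance of the pair $l=\{j,j'\}$ is $Z_l=\max(z_j,z_{j'})$. We call a variable attaining this maximum its *leading variable*, breaking ties by index. In a large box containing $\mathbf x$, a pair is

* *closed* if $Z_l\le\theta$ and $r_j,r_{j'}\ge\eta/2$;
* *exhausted* if $r_j,r_{j'}\le2\theta/\eta$;
* *active* if it is neither closed nor exhausted.

The first two cases are exclusive, because $2\theta/\eta<\eta/2$. A pair that is not closed is *open*. Along a path in the tree, $\theta$ increases. Hence an exhausted pair stays exhausted, and a closed pair stays closed until one of its variables is cut.

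**Lemma 2** *Let $B$ be a large box containing $\mathbf x$.*

*(i) Every active pair has $Z_l>\theta$.*

*(ii) If at least two pairs are closed, every split at $(j,u)$ with observations on both sides satisfies*
$$
\left|\hat\rho-\sqrt{u(1-u)}\,z_j\right|\le2\tau. \tag{4}
$$

*Proof:* (i) Every variable satisfies $|a_j|+r_j\ge\eta$. Suppose that $Z_l\le\theta$. If one variable of the pair has $r_j\ge\eta/2$, then $|a_{j'}|\le2\theta/\eta<\eta/2$. So $r_{j'}\ge\eta/2$, and the pair is closed. Otherwise both centers exceed $\eta/2$ in absolute value. Then both half-lengths are at most $2\theta/\eta$, and the pair is exhausted.

(ii) The centers of the children differ by $r_j$ in coordinate $j$, so $|Q_{B_1}-Q_{B_2}|=z_j$. In integrating $\chi$ over a box, the part of each side that is symmetric about zero cancels. Thus every box $B'$ satisfies

$$
|\chi_{B'}|\le\prod_{i=1}^d\min\{1,\ |a_i(B')|/r_i(B')\}. \tag{5}
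$$

Some closed pair does not contain $j$. Both of its variables have $|a_i|/r_i\le4\theta/\eta^2=4\Lambda^6\tau$, in either child. The term $q\chi$ therefore changes $\sqrt{u(1-u)}\,|g_{B_1}-g_{B_2}|$ by at most $16q\Lambda^{12}\tau^2\le\tau$. Now apply Lemma 1(iii). ∎

Follow the path of $\mathbf x$ in the fully grown tree. Its *initial segment* consists of the nodes that precede the first node which is small or has fewer than two closed pairs. Inequality (4) holds throughout this segment.

**Lemma 3** *Let $s$ be as in Theorem 1. There is an integer-valued random variable $\nu\ge0$ with $E\nu\le16s$ such that, except with probability $192/\Lambda$, every node of the initial segment has at most $s+\nu$ active pairs.*

*Proof for random input selection:* Rank the pairs so that $Z_{(1)}\ge Z_{(2)}\ge\cdots$, with $Z_{(i)}=0$ for $i>q$. We keep a counter $h$, initially equal to $s$. A step of the initial segment at which $Z_{(h)}>80\tau$ is a *hit* if the leading variable of one of the first $s$ pairs is a candidate, and a *miss* otherwise. After each miss we increase $h$ by one. Let $\nu$ be the number of misses. We claim that at every node of the segment

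$$
Z_{(h+1)}\le80\tau. \tag{6}
$$

This holds at the root, where all importances vanish. Use primes for values after a step. A split changes the importance of only one pair, so $Z'_{(i+1)}\le Z_{(i)}$ for all $i$. Since $\tau'\ge\tau$, this preserves (6) at a miss, and also at a step with $Z_{(h)}\le80\tau$.

Consider a hit, and let $(j,u)$ be the chosen split. By Lemma 1(i), bisecting any side leaves observations in both halves. Comparing the chosen split with the bisection of a candidate $i$, and using (4), we get

$$
\sqrt{u(1-u)}\,z_j\ge z_i/2-4\tau.
$$

Taking $i$ to be a leading variable responsible for the hit gives $z_j\ge Z_{(h)}-8\tau>72\tau$. Taking $i=j$ then gives $\sqrt{u(1-u)}>2/5$. Hence $1/5<u<4/5$, and $\tau'\ge1.1\tau$.

If the pair containing $j$ is among the first $h$, then $Z'_{(h+1)}\le Z_{(h+1)}$. If it is not, then $z_j\le Z_{(h+1)}$, and

$$
Z'_{(h+1)}\le Z_{(h)}\le z_j+8\tau\le88\tau\le80\tau'.
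$$

This proves (6). Since $80\tau\le\theta$, Lemma 2(i) shows that at most $h\le s+\nu$ pairs are active.

Each hit multiplies $m$ by at most $4/5$, so there are at most $5\log n$ hits. Given the past, a step with $Z_{(h)}>80\tau$ is a miss with probability $p_s\le1/2$. Therefore $E\nu\le5(\log n)p_s/(1-p_s)\le10s$.

*Proof for random point selection:* In a large node, both outer quarters of every side contain observations, by Lemma 1(i). Consequently,

$$
\text{each proposed }u\text{ is uniform on an interval }I\text{ with }[1/4,3/4]\subset I\subset[0,1]. \tag{7}
$$

With conditional probability at least $1/2$, all $F$ proposals have $\min(u,1-u)\ge1/(8F)$. Such a step reduces $\log m$ by at least $1/(8F)$, so at most $8F\log n$ of them start from large nodes. It follows that

$$
E(\text{number of large nodes on the path})\le16F\log n. \tag{8}
$$

Neither (7) nor (8) uses the condition on $\mathbf x$.

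Let $\delta=\Lambda^{-3}$. Call a proposal $(j,u)$ *regular* if $\delta\le u\le1-\delta$ and the centers of both children have $j$-th coordinate at least $\delta r_j$ in absolute value. The irregular values of $u$ have total length at most $6\delta$. By (7) and (8), the probability of any irregular proposal at a large node on the path is at most $12\delta F\cdot16F\log n\le192/\Lambda$. Suppose that there is none.

Every variable that has been cut then satisfies $|a_j|\ge\delta r_j$. Its pair cannot be closed, since that would give $z_{j'}\ge\delta\eta^2/4>\theta$. The closed pairs are therefore exactly the uncut pairs. The number of active pairs can increase only when an uncut pair is split, and then only by one.

At a step with at least $s$ active pairs, take the first $s$ of them by index. Call the step a miss if none of their leading variables is a candidate, and let $\nu$ count the misses. If such a step is not a miss, Lemma 2 shows that some proposal has score at least $\sqrt{\delta/2}\,\theta-2\tau>2\tau$. Every proposal in an uncut pair has $z_j=0$ and score at most $2\tau$, so it loses.

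Thus the number of active pairs increases only when it is below $s$ or a miss occurs. It never exceeds $s+\nu$. By (8), $E\nu\le16Fp_s\log n\le16s$. ∎

**Lemma 4** *Suppose that every node of the initial segment has at most $h$ active pairs, where $h$ is a positive integer. Then the largest number $H$ of open pairs in a node of the segment satisfies*
$$
H\le3h\left(1+\frac{\log\log n}{\log(h+1)}\right).
$$

*Proof:* We set $H=0$ if the segment is empty. Otherwise the number of open pairs starts at zero and increases by at most one at each step. For $0\le i\le\lfloor H/(3h)\rfloor$, let $D_i$ be the first node with exactly $3hi$ open pairs, and put $m_i=m(D_i)$.

At least $3h(i+1)-h$ pairs are exhausted in $D_{i+1}$. At least $2h$ of these were closed in $D_i$. Between the two nodes, the product $r_jr_{j'}$ of each such pair is multiplied by at most

$$
\left(\frac{4\theta(D_{i+1})}{\eta^2}\right)^2=\frac{16\Lambda^{28}}{m_{i+1}}\le m_{i+1}^{-1/2}.
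$$

No side gets longer, so $m_{i+1}\le m_i\,m_{i+1}^{-h}$. That is, $\log m_{i+1}\le(\log m_i)/(h+1)$. Since $m_0=n$ and $\log m_i\ge1$, we obtain $(h+1)^{\lfloor H/(3h)\rfloor}\le\log n$. ∎

We now return to the theorem. For $0<r'\le r\le1$ we have $r^2-r'^2\le2\log(r/r')$. Hence, if a box $B$ is partitioned into at most $J$ boxes $R$, the entropy bound gives

$$
\sum_R\frac{\mu(R)}{\mu(B)}\{U(R)-U(B)\}\le2\sum_R\frac{\mu(R)}{\mu(B)}\log\frac{\mu(B)}{\mu(R)}\le2\log J. \tag{9}
$$

At the root this yields $EU\le2\log n$.

Pruning only decreases $U$, so it suffices to prove (2) for the fully grown tree. On $\mathcal E$, every large node is split. The first small nodes along the paths therefore partition the cube. Let $B^*$ be the one containing $\mathbf X$. It holds at most $2\Lambda^{60}$ observations, so it has at most that many terminal descendants.

Put $V(B)=\sum_ja_j^2$. The mean of $(x^{(j)})^2$ is $a_j^2+r_j^2/3$ over a box and $1/3$ over the cube. Hence $U(B^*)$ and $3V(B^*)$ have the same average over $\mathbf X$. With (9), this gives

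$$
EU\le d\,P(\mathcal E^c)+3E\{V(B^*);\mathcal E\}+2\log(2\Lambda^{60}). \tag{10}
$$

When $\min_j|X^{(j)}|\ge\eta$, we have $V(B^*)\le2H+4$. To see this, consider how the initial segment ends.

* If it is empty, $B^*$ is the root and $V(B^*)=0$.
* If it ends just before $B^*$, the closed pairs contribute at most $d(2\theta/\eta)^2\le1$ to $V$ at its last node. The open pairs contribute at most $2H$, and the last split adds at most 1.
* If it ends just before a large node with fewer than two closed pairs, then $H\ge q-2$, and $V(B^*)\le d\le2H+4$.

The remaining target points have probability at most $d\eta$, and $V\le d$ always. Lemmas 3 and 4, with $h=s+\nu$, now give

$$
E\{V(B^*);\mathcal E\}\le102\,s\left(1+\frac{\log\log n}{\log(s+1)}\right)+4+\frac{192d}{\Lambda}+d^2\eta .
$$

Substitute this in (10). Since $\log\Lambda=\log d+\log\log n$ and $s\ge\log(s+1)$, inequality (2) follows. ∎

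### 6.2 Proof of Corollary 1

Write $\lambda=\log\log n$. For (a), take $s=1$, for which $p_s=0$.

For (b), the case $\lambda\le\frac12\log d$ follows from $EU\le2\log n\le2\sqrt d$. The case $\lambda>\sqrt{d\log d}$ follows from $U\le d$. In the remaining case take $s=\lceil(d/F)\log\Lambda+d^{1/3}\rceil$. Then $p_s\le1/\Lambda$, so Theorem 1 applies. We have

$$
s\le\frac{3d\lambda}{F}+2d^{1/3},\qquad 1+\frac{\lambda}{\log(s+1)}\le\frac{5\lambda}{\log d}.
$$

Thus $EU\le Cd\lambda^2/(F\log d)+Cd^{5/6}$.

For (c), put $G=\min\{F,\sqrt{F\log d}\}$, so that $G\le F\le G^2$. Fix a small $\beta\in(0,1)$ and require $c\le\beta/2$. Choose $G_0$ such that $G^3e^{-\beta G/2}\le\beta$ and $e^{-\beta G}\le1/2$ for all $G>G_0$. If $G\le G_0$, then $EU\le2\log n\le2cde^{G_0}$. This is at most $\alpha d$ for small $c$.

If $G>G_0$, take $s=\lceil\beta dG/F\rceil$. Then $p_s\le e^{-\beta G}\le1/2$, and (3) gives

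$$
Fp_s\log n\le G^2de^{-\beta G/2}\le\beta d/G\le s.
$$

So Theorem 1 applies. Since $\beta dG/F\ge\beta\sqrt d$, for large $d$ we have $s\le2\beta dG/F$ and $\log(s+1)\ge\frac13\log d$. Also $\lambda\le\log d+G$. Therefore

$$
EU\le C\beta d\left(\frac GF+\frac{G^2}{F\log d}\right)+C\log d\le2C\beta d+C\log d,
$$

with $C$ absolute. Choosing $\beta$ small completes the proof. ∎

### 6.3 Proof of Theorem 2

Terminal nodes may contain a single observation, and their volumes depend on the responses. We must rule out that extreme responses occupy much of the cube.

**Lemma 5** *In Example 1, every tree satisfies $E\|T\|^2\le Cd\log d$.*

*Proof:* Let $w_i$ be the multiplicity of observation $i$ in the tree's sample. Given these multiplicities, the $n'$ observations with $w_i\ge1$ are independent and identically distributed. Let $\mu'$ be the unweighted empirical measure of their inputs. By the Cauchy–Schwarz inequality, $E(n/n')\le E\sum_iw_i^2/n\le2$.

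We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose that a class of sets selects at most $K$ subsets from any $2n'$ points. Then, with probability at least $1-\xi$, all its members satisfy $\mu(A)-\mu'(A)\le2\{\mu(A)\log(4K/\xi)/n'\}^{1/2}$. Consequently they satisfy

$$
\mu(A)\le2\mu'(A)+4\log(4K/\xi)/n'. \tag{11}
$$

For $1\le v\le n'$, consider all unions of at most $v$ terminal nodes of a common tree with axis-parallel cuts. Given such a union, retain only the cuts that separate chosen nodes from each other, extending them across the discarded regions. This gives a tree in which each cell contains one chosen node. At most $2d$ further cuts per cell isolate the chosen nodes. The union can therefore be represented in a tree with $J=3dv$ terminal nodes, some possibly empty.

The subset that it selects from $2n'$ given points is determined by the shape of this tree, its splitting variables, the numbers of points in its terminal nodes, and the choice of nodes. Hence

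$$
K\le4^Jd^J\binom{2n'+J}{J}2^J\le(16edn'/v)^{3dv}.
$$

Apply (11) for every $v$ with $\xi=(n')^{-3}$. We get an event $\mathcal G$ with conditional probability at least $1-(n')^{-2}$. On $\mathcal G$, every union $A$ of terminal nodes of $T$ that contains exactly $v\ge1$ distinct observations of the tree's sample satisfies

$$
\mu(A)\le Cd\,\frac v{n'}\log\frac{16edn'}v\le Cd^2\sqrt{v/n'}. \tag{12}
$$

Here we used that each terminal node contains an observation, so that $A$ consists of at most $v$ nodes.

The variable $Q(\mathbf X)$ is a sum of $q$ independent centered terms in $[-1,1]$. Hence $Y$ is sub-Gaussian with variance proxy at most $2d$, and $Ee^{Y^2/(8d)}\le\sqrt2$. Let $v_t$ be the number of distinct observations of the tree's sample in the set $\{|T|>t\}$. Jensen's inequality within each terminal node gives

$$
v_t\,e^{t^2/(8d)}\le\sum_iw_ie^{y_i^2/(8d)}.
$$

So $E(v_t/n')\le3e^{-t^2/(8d)}$, and (12) yields

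$$
E\big[\mu\{|T|>t\};\mathcal G\big]\le\min\{1,\ Cd^2e^{-t^2/(16d)}\}.
$$

Integrating against $2t\,dt$ gives $E(\|T\|^2;\mathcal G)\le Cd\log d$. On $\mathcal G^c$, bound $\|T\|^2$ by the largest squared response in the tree's sample. Given the multiplicities, this contributes at most $\{n'EY^4\cdot(n')^{-2}\}^{1/2}\le Cd$. ∎

A split of a node $B$ at $(j,u)$ increases $\|\Pi Q\|^2$ by $\mu(B)u(1-u)z_j^2$. It increases $\int U\,d\mu$ by

$$
\mu(B)r_j^2\{1-u^3-(1-u)^3\}=3\mu(B)u(1-u)r_j^2 .
$$

Both quantities vanish at the root, and $z_j\le r_j$. Hence $E\|\Pi Q\|^2\le EU/3$. Since $T$ is constant on terminal nodes, Lemma 5 gives

$$
E\langle T,Q\rangle=E\langle T,\Pi Q\rangle\le C(d\log d\cdot EU)^{1/2}.
$$

Under either condition of the theorem, Corollary 1(a) or (b) makes $(\log d)EU/d$ as small as we wish, by taking $c$ small and $d$ large. Since $\|Q\|^2=d/18$, every tree then satisfies $E\langle T,Q\rangle\le\alpha\|Q\|^2/2$. The same holds for their average, and

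$$
\mathrm{IMSE}(\hat g)\ge\|Q\|^2-2E\langle\hat g,Q\rangle\ge(1-\alpha)\|Q\|^2. \qquad∎
$$

### 6.4 Proof of Theorem 3

Every box has $|a_j|\le1-r_j$. By (5),

$$
|\chi_B|\le\min_j2(1-r_j)\le2U(B)/d.
$$

Since $|T|\le d$, we get $|E\langle T,\chi\rangle|\le2EU$. Under either condition of the theorem, Corollary 1(a) or (c) gives $EU\le\alpha d/16$ for every tree, if $c$ is small and $d$ is large. Now $\|\chi\|=1$ and $\langle g,\chi\rangle=q$, so

$$
\mathrm{IMSE}(\hat g)\ge\big(E\langle g-\hat g,\chi\rangle\big)^2\ge q^2(1-\alpha/4)^2.
$$

For large $d$ this is at least $(1-\alpha)(q^2+q/9)=(1-\alpha)\|g\|^2$. ∎

### 6.5 Proof of Theorem 4

We may assume that $n\ge e^d$, so $\Lambda\le(\log n)^2$. Below, $o(1)$ refers to $d\to\infty$, uniformly over such $n$. By convexity,

$$
\mathrm{IMSE}(\hat g)\le E\|T-g\|^2=E\|T-\Pi g\|^2+E\|g-\Pi g\|^2. \tag{13}
$$

On $\mathcal E$, Lemma 1(i) shows that internal nodes have $m\ge k/2$ and are large, and that terminal nodes have $m\le2k$.

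A terminal node with $m<n^{1/4}$ must come from a split with $\min(u,1-u)\le2n^{-1/4}$. By (7) and (8), the probability that $\mathbf X$ falls in such a node is at most $C\Lambda^2n^{-1/4}$. There we use $|T-\Pi g|\le3\Lambda^2$. On the other terminal nodes we use Lemma 1(ii), and on $\mathcal E^c$ we use the Cauchy–Schwarz inequality. This gives

$$
E\|T-\Pi g\|^2\le C\Lambda^6n^{-1/4}+\Lambda^{16}n^{-1/4}+\{Cnd^4P(\mathcal E^c)\}^{1/2}=o(1).
$$

Let $D=\lfloor\frac14\log_2n\rfloor$. At most $2^D$ terminal nodes have depth less than $D$. On $\mathcal E$, their total probability is at most $2^{D+1}k/n=o(1)$.

(a) For a node put $W=d^{-1}\sum_jr_j^2$, and fix $\gamma\in(0,1)$. Work on $\mathcal E$, and consider an internal node with $W\ge\gamma$. At least $\gamma d/2$ variables have $r_j^2\ge\gamma/2$. For large $d$ we have $F\le\gamma d/4$, so all candidates are among these variables with probability at least $(\gamma/4)^F$. Given the candidates, (7) shows that all proposals lie in $[1/4,3/4]$ with probability at least $2^{-F}$. When both events occur, $W$ decreases by at least $\gamma/(5d)$, whichever proposal wins.

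The total decrease of $W$ along a path is at most 1. The expected number of internal nodes on the path with $W\ge\gamma$ is therefore at most $(5d/\gamma)(8/\gamma)^F$. By Markov's inequality, at the terminal node,

$$
1-\frac{EU}{d}=EW\le\gamma+\frac{5d}{\gamma D}\left(\frac8\gamma\right)^F+o(1).
$$

The right side is at most $3\gamma$ if $\log n\ge C^Fd$, with $C$ depending on $\gamma$. The variance of $Q$ within a box is at most $\sum_jr_j^2/3$. Hence $E\|Q-\Pi Q\|^2\le\gamma d=18\gamma\|Q\|^2$. Taking $\gamma=\alpha/20$ and using (13) proves (a).

(b) Let $F=1$. On $\mathcal E$, each step cuts a given variable $j$ at some $u\in[1/4,3/4]$ with conditional probability at least $1/(2d)$. Such a cut multiplies $r_j^2$ by at most $9/16$. At the terminal node, therefore,

$$
E\big(r_j^2;\ \mathcal E,\ \text{depth}\ge D\big)\le e^{-D/(5d)}.
$$

If $\chi$ is not constant on the terminal node, then $|X^{(j)}|\le2r_j$ for some $j$. In that case $|X^{(j)}|\le2d^{-2}$ or $r_j>d^{-2}$. It follows that

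$$
E\|\chi-\Pi\chi\|^2\le2/d+d^5e^{-D/(5d)}+o(1),
$$

which is $o(1)$ when $\log n\ge Cd\log d$. Thus

$$
E\|g-\Pi g\|^2\le2\|Q\|^2+2q^2E\|\chi-\Pi\chi\|^2=o(q^2).
$$

Together with (13), this proves (b). ∎
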